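# How Many Peaks Does a Sparse mmWave Channel Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit methods for millimeter-wave (mmwave) beam alignment often assume that a channel with $L$ paths produces about $L$ peaks of received signal strength (RSS) over the beam space. We study the worst-case number of peaks for a static $L$-path channel and the $N$-beam discrete Fourier transform (DFT) codebook. When one side of the link steers, the number is at most $2L-1$, and this value is attained for all large $N$. When both sides steer, no bound in terms of $L$ exists. One path gives at most one peak over the beam pairs, two paths give $\Theta(N^{2/3})$ peaks in the worst case, and any fixed number $L\ge 8$ of paths gives $\Theta(N)$. The lower bounds hold even if the line-of-sight path is arbitrarily dominant. The extra peaks are caused by interference: averaging over the path phases leaves at most $L$ peaks over beams and $2L^2$ over beam pairs.

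***Index Terms*** – mmwave, beam alignment, multimodality, DFT codebook, multi-armed bandit.

## I. Introduction

An mmwave link needs narrow beams, and beam alignment (BA) is the task of selecting the beam, or the transmit-receive beam pair, with the largest RSS. Measuring every candidate is slow. Learning algorithms therefore exploit the shape of the mean RSS over the beam space, and in particular its small number of local maxima.

Wu *et al.* [1] derived such a shape from the channel model. They showed that the mean RSS of a single path is unimodal over the DFT codebook. For $L$ paths they described it as a sum of $L$ unimodal functions with one peak per path [1, Corollary 1 and Appendix B]. That description leaves two issues unsettled. A sum of $L$ unimodal functions can have more than $L$ peaks. Moreover, the paths of a static channel add in amplitude, so the RSS also contains cross terms. How many peaks can $L$ paths really produce?

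In this paper, we show that the answer depends sharply on whether one side or both sides steer. The contributions are the following.

- Over the beams of one array, the worst case is exactly $2L-1$ peaks for large $N$. Every reflected path, however weak, can add a *ghost* peak at which no path arrives.
- Over beam pairs, the worst case for two paths is $\Theta(N^{2/3})$. This is the main result. Its upper bound is uniform over all angles and gains.
- An explicit eight-path channel has $\Omega(N)$ peaks over beam pairs, which is the largest possible order for fixed $L$.
- The formula without cross terms used in [1] does have at most $L$ peaks, and its two-sided version has at most $2L^2$.

For $3\le L\le7$, we only show that the two-sided count lies between $\Omega(N^{2/3})$ and $O(N)$.

Section II discusses earlier work, and Section III sets up the problem. Sections IV and V treat beams and beam pairs, respectively. Section VI concludes, and the Appendix contains the proofs.

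## II. Related Work

Modality assumptions are common in bandit-based BA. Hashemi *et al.* [2] treated beam pairs as arms and assumed a unimodal reward, neglecting sidelobes. Ghosh *et al.* [3] adopted the model of [1] and its correspondence between peaks and paths. Saber and Maillard [4] and Réveillard and Combes [5] developed algorithms for multimodal bandits, which take the number of modes, or a bound on it, as an input. Qin *et al.* [6] observed that such assumptions often fail on measured data, where sidelobes create many peaks even for one path. These works do not bound the number of peaks of a multipath channel. We study the setting most favorable to the assumption, in which each path on its own is exactly unimodal.

Counting modes is a classical problem for Gaussian mixtures. Edelsbrunner *et al.* [7], from whom we borrow the word "ghost", and Améndola *et al.* [8] studied mixtures with more modes than components. There, the number of modes is bounded in terms of the dimension and the number of components [8], [9]. Our functions are instead sampled on a grid. It is folklore that coordinate search can stall on an oblique ridge, and Domokos *et al.* [10] showed that a nondegenerate equilibrium of a smooth surface can split into a bounded cluster of equilibria under fine discretization. Our lower bounds use the same effect at degenerate critical points. The new work lies in finding how degenerate a sparse channel can be.

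## III. System Model and Problem Formulation

### A. Beam Alignment Model

We use the half-wavelength uniform linear array of [1], with $N\ge3$ antennas. The array response and the DFT beams are
$$\mathbf x(\vartheta)=(e^{j\pi n\vartheta})_{n=0}^{N-1},\qquad \mathbf w_i=\frac{1}{\sqrt N}\,\mathbf x\Big(\frac{2i-N}{N}\Big),\quad i\in\mathbb Z_N .$$
Let $P$ be the transmit power and $P_0$ the noise power. If only one side steers, the channel and the mean RSS are
$$\mathbf h=\sum_{l=1}^L g_l\,\mathbf x(\vartheta_l),\qquad r(i)=P|\mathbf h^H\mathbf w_i|^2+P_0,$$
with complex gains $g_l$. If both sides steer, they are
$$\mathbf h=\sum_{l=1}^L g_l\,\mathbf x(\vartheta_l)\otimes\mathbf x(\vartheta'_l),\qquad r(i,k)=P|\mathbf h^H(\mathbf w_i\otimes\mathbf w_k)|^2+P_0 .$$
The second model also describes one $N\times N$ planar array. Path 1 is the line-of-sight path, and we call a channel *$K$-dominant* if $|g_1|\ge K\sum_{l>1}|g_l|$.

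Put $\Delta=\pi/N$, $\alpha_l=\pi(1+\vartheta_l)/2$ and $\beta_l=\pi(1+\vartheta_l')/2$, with angles taken modulo $\pi$. A channel is *off-grid* if none of these angles lies in $\Delta\mathbb Z$. In that case, a geometric sum gives
$$\mathbf x(\vartheta_l)^H\mathbf w_i=-e^{-ji\Delta}\,\frac{e^{-j(N-1)\alpha_l}\sin N\alpha_l}{\sqrt N\,\sin(i\Delta-\alpha_l)} .$$
Hence $r=P|F|^2+P_0$ on the grid of spacing $\Delta$, where
$$F(\phi)=\sum_{l=1}^L\frac{c_l}{\sin(\phi-\alpha_l)}\quad\text{or}\quad F(\phi,\psi)=\sum_{l=1}^L\frac{c_l}{\sin(\phi-\alpha_l)\sin(\psi-\beta_l)}. \tag{1}$$
Each $c_l$ is a nonzero multiple of $\bar g_l$. In the two models, respectively,
$$|g_l|=\frac{\sqrt N\,|c_l|}{|\sin N\alpha_l|}\quad\text{or}\quad |g_l|=\frac{N|c_l|}{|\sin N\alpha_l\,\sin N\beta_l|}. \tag{2}$$
Thus every off-grid translate of a function of the form (1) comes from an $L$-path channel.

### B. Problem Formulation

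**Definition 1 (Peak).** As in [1], the neighbors of beam $i$ are $i\pm1$ modulo $N$. The neighbors of a pair $(i,k)$ are $(i\pm1,k)$ and $(i,k\pm1)$. A *peak* is a beam or pair whose mean RSS is strictly larger than that of each neighbor.

Let $M_1(L,N)$ and $M_2(L,N)$ be the largest numbers of peaks over all $L$-path channels in the one-sided and two-sided models. Our goal is to determine them.

Peaks are defined by finitely many strict inequalities, so they survive small changes of the gains and angles. Consequently, upper bounds need only be proved for generic channels. For the same reason, adding sufficiently weak paths destroys no peak.

## IV. Peaks over Beams

**Theorem 1.** *For all $L$ and $N$, we have $M_1(L,N)\le 2L-1$. For each $L$ and all sufficiently large $N$, equality holds, and it is attained by a $K$-dominant channel for every $K$.*

*Proof.* See Appendix A.

**Remark 1.** A weak path that sits on the sloping sidelobes of a stronger one interferes destructively with them on one side. Moving away from the weak path, the RSS can dip, recover, and then resume its descent. The recovery is the ghost peak. A multimodal bandit algorithm that is to cover all static $L$-path channels must therefore allow $2L-1$ modes.

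Let $\bar r$ be the average of $r$ over independent uniform phases of the gains. This removes the cross terms and gives the expression used in [1, Appendix B].

**Proposition 1.** *The function $\bar r$ has at most $L$ peaks over beams and at most $2L^2$ peaks over beam pairs.*

*Proof.* See Appendix B.

## V. Peaks over Beam Pairs

For one path, $r-P_0$ is a product of two one-sided functions, so there is at most one peak. In general, fixing one beam leaves a one-sided channel with at most $L$ paths. By Theorem 1, every row and every column contains at most $2L-1$ peaks, and so
$$M_2(L,N)\le(2L-1)N. \tag{3}$$

### A. Ridges

The next lemma turns a nearly level, oblique ridge into many peaks.

**Lemma 1.** *Let $V$ be a finite set of nonzero integer vectors. Let $f$ be smooth near $p=(\phi_0,\psi_0)$, with $v^T\nabla^2f(p)\,v<0$ for all $v\in V$. Let $Y$ be smooth, with $Y(\phi_0)=\psi_0$ and $Y''(\phi_0)\ne0$. Call a point $z$ good if $f(z)>f(z+\Delta v)$ for all $v\in V$. Then there is $c>0$ such that, for all small $\Delta$, every translate of $\Delta\mathbb Z^2$ contains*

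1. *at least $c\Delta^{-2/3}$ good points near $p$, if $\nabla f(\phi,Y(\phi))=O(|\phi-\phi_0|^3)$;*
2. *at least $c\Delta^{-1}$ good points near $p$, if $\nabla f(\phi,Y(\phi))\equiv0$.*

*Proof.* See Appendix C.

### B. Two Paths

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $N$,*
$$cN^{2/3}\le M_2(2,N)\le CN^{2/3}.$$
*The lower bound holds for every prescribed gain ratio $|g_1/g_2|\in(0,\infty)$.*

*Proof.* See Appendix D for the lower bound and Appendix E for the upper bound.

**Remark 2.** In the lower bound, the two paths have the same angular separation at both ends of the link. For suitable coefficients, the RSS then has a ridge whose height varies only at fourth order. The upper bound rests on a hidden symmetry: after a change of variables, the two angular separations and the relative phase enter the RSS through three factors of the same form.

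### C. Eight or More Paths

With more paths, a ridge can be exactly level.

**Theorem 3.** *For every $L\ge8$, all sufficiently large $N$ and every $K$, some $K$-dominant $L$-path channel has at least $cN$ peaks, where $c>0$ is absolute. Hence $M_2(L,N)=\Theta(N)$ for fixed $L\ge8$. The same holds, with $c$ depending on $q$, if a peak must exceed all other pairs within $q$ steps in each coordinate.*

*Proof.* See Appendix F.

**Remark 3.** Theorems 2 and 3 show that sparsity justifies no bound on the number of modes over beam pairs that is independent of $N$. By Theorem 3, enlarging the neighborhood to any fixed window does not help. These are statements about the exact mean RSS, which is what a modality assumption constrains. The peaks that we construct lie in the sidelobes, at $O(N^{-4})$ times the signal power of the best pair, so a noisy receiver need not resolve them. The regret analysis in [1] does not use a peak count and is unaffected.

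## VI. Conclusion

Over the DFT beams of one array, an $L$-path channel has at most $2L-1$ peaks, and this bound is sharp. Over beam pairs, the worst case grows with the array size: it is $\Theta(N^{2/3})$ for two paths and $\Theta(N)$ for any fixed $L\ge8$. It remains open to find the growth rates for $3\le L\le7$, and in particular the fewest paths that give linear growth.

## Appendix

### A. Proof of Theorem 1

*Upper bound.* Assume that the channel is off-grid, the $\alpha_l$ are distinct, and the $c_l$ are nonzero. Write $f=|F|^2=A/Q^2$, where $Q=\prod_l\sin(\phi-\alpha_l)$ and $A$ is a real homogeneous form of degree $2L-2$ in $(\sin\phi,\cos\phi)$. Then $f'=(A'Q-2AQ')/Q^3$. The numerator is a nonzero form of degree $3L-2$, so it has at most $3L-2$ zeros modulo $\pi$.

The poles cut the circle into $L$ arcs, and $f\to\infty$ at both ends of each arc. Each arc therefore has one more local minimum than local maxima. If $f$ has $n$ local maxima in total, then $2n+L\le3L-2$, so $n\le L-1$.

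If $i$ is a peak, the interval $((i-1)\Delta,(i+1)\Delta)$ contains a pole or a local maximum of $f$. Two peaks are never adjacent, so these intervals are disjoint. There are thus at most $L+(L-1)$ peaks.

*Lower bound.* We construct by induction a real $F$ with $L$ poles such that $F^2$ has $L-1$ local maxima. Start with $F=1/\sin\phi$. Given $F$, choose a point $\alpha$ that is not a pole, with $\alpha/\pi$ irrational and $F(\alpha)F'(\alpha)\ne0$. Put
$$\tilde F(\phi)=F(\phi)+\frac{\epsilon^2F'(\alpha)}{\sin(\phi-\alpha)}.$$
Uniformly for $1/2\le|u|\le2$,
$$\tilde F(\alpha+\epsilon u)^2=F(\alpha)^2+2\epsilon F(\alpha)F'(\alpha)\,(u+1/u)+O(\epsilon^2).$$
The function $u+1/u$ has a strict local minimum at $1$ and a strict local maximum at $-1$. For small $\epsilon>0$, one of them yields a new local maximum of $\tilde F^2$. The old local maxima are strict by analyticity, so they persist.

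Now fix $f=F^2$ and take small disjoint intervals around its $L$ poles and $L-1$ local maxima. For large $N$ and any off-grid translate of $f$, the largest sample in each interval has both of its neighbors in that interval. It is a peak unless it ties with a neighbor.

For $N>L$, the set of poles is not $\Delta$-periodic. Hence $f(\phi+\Delta)-f(\phi)$ is a nonzero rational function of $e^{2j\phi}$, and only finitely many translations modulo $\Delta$ produce a tie. Every other off-grid translation gives $2L-1$ peaks.

Finally, let the translation tend to $0$. By (2), $|g_1|\to\infty$. The other gains stay bounded, because their angles tend to irrational multiples of $\pi$. This gives $K$-dominance. ∎

### B. Proof of Proposition 1

We may assume that the channel is off-grid. In the one-sided model, $\bar r$ samples $P\sum_l|c_l|^2\csc^2(\phi-\alpha_l)+P_0$, which is convex between poles. A peak $i$ therefore needs a pole in $((i-1)\Delta,(i+1)\Delta)$, so there are at most $L$ peaks.

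In the two-sided model, each row and column has this form. The index $i$ of a peak must be one of the at most $2L$ indices adjacent to some $\alpha_l$. For each such $i$, at most $L$ values of $k$ are possible. ∎

### C. Proof of Lemma 1

Near $p$, we have $v^T\nabla^2f\,v\le-c_0<0$ for all $v\in V$. By Taylor's theorem,
$$f(z+\Delta v)-f(z)\le\Delta|v|\,|\nabla f(z)|-c_0\Delta^2/2 .$$
So $z$ is good whenever $|\nabla f(z)|\le\delta_0\Delta$, for a suitable $\delta_0>0$. Since $\nabla f$ is Lipschitz, there is $\delta\in(0,1/2)$ such that $z=(\phi,\psi)$ is good if
$$|\psi-Y(\phi)|\le\delta\Delta$$
and, in addition, $|\phi-\phi_0|\le\delta\Delta^{1/3}$ in case 1, or $|\phi-\phi_0|\le\delta$ in case 2.

Let the grid be $(t_1,t_2)+\Delta\mathbb Z^2$. The condition on $\phi=t_1+i\Delta$ admits $n$ consecutive integers $i$, where $n\asymp\Delta^{-2/3}$ in case 1 and $n\asymp\Delta^{-1}$ in case 2. Such an $i$ yields a good point if
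$$y(i)=\big(Y(t_1+i\Delta)-t_2\big)/\Delta$$
is within $\delta$ of an integer. For small $\delta$, we have $|y''|\asymp\Delta$ on this range.

Van der Corput's second derivative test [11, Theorem 2.2] states that, if $|g''|\asymp\lambda$ on an interval of length $n$, then $\sum e^{2\pi jg(i)}=O(n\lambda^{1/2}+\lambda^{-1/2})$ over its integers. For each fixed integer $k\ne0$, it gives
$$\sum_i e^{2\pi jky(i)}=O_k(n\Delta^{1/2}+\Delta^{-1/2})=o(n),$$
uniformly in $(t_1,t_2)$. By Weyl's criterion, the $y(i)$ become equidistributed modulo 1 as $\Delta\to0$, along any choice of translates. Hence at least $(2\delta-o(1))n$ points are good. ∎

### D. Proof of Theorem 2: Lower Bound

Fix $\theta\in(0,\pi/4)$ with $\theta/\pi$ irrational. Put $\ell=\pi/2+2\theta$ and
$$F(\phi,\psi)=\frac1{\sin\phi\sin\psi}-\frac{\cot^4\theta}{\sin(\phi-\ell)\sin(\psi-\ell)} .$$
With $\phi=\theta+m+t$ and $\psi=\theta+m-t$, we have $F=\Phi(m,\sin^2t)$, where
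$$\Phi(m,v)=\frac1{\sin^2(\theta+m)-v}-\frac{\cot^4\theta}{\cos^2(\theta-m)-v}.$$
Direct differentiation at $(0,0)$ gives $\Phi_m=\Phi_v=0$ and
$$\Phi=-\frac{\cos2\theta}{\sin^4\theta},\qquad\Phi_{mm}=\frac{4\cos2\theta}{\sin^4\theta},\qquad\Phi_{mv}=-\frac{8\cot2\theta}{\sin^4\theta}.$$

By the implicit function theorem, $\Phi_m(\mu(v),v)=0$ for a smooth $\mu$ with $\mu(0)=0$ and $\mu'(0)\ne0$. The curve $m=\mu(\sin^2t)$ passes through $p=(\theta,\theta)$ with tangent $(1,-1)$ and nonzero curvature. Along it,
$$\partial_mF=0,\qquad\partial_tF=\Phi_v\sin2t=O(|t|^3).$$
The Hessian of $f=F^2$ at $p$ is the quadratic form $2\Phi\Phi_{mm}(dm)^2$. It is negative on the vectors $(\pm1,0)$ and $(0,\pm1)$. By case 1 of Lemma 1, every off-grid translate of $F$ has $\Omega(N^{2/3})$ peaks.

To set the gain ratio, fix an off-grid translation in $\psi$. Let the translation in $\phi$ increase from $0$ to the first value that puts path 2 on the grid. That value lies in $(0,\Delta)$, because $\ell/\pi$ is irrational. By (2), $|g_1/g_2|$ moves continuously from $\infty$ to $0$. ∎

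### E. Proof of Theorem 2: Upper Bound

We may assume that the channel is off-grid, that $\alpha_1\ne\alpha_2$ and $\beta_1\ne\beta_2$, and that $c_1\ne0$ with $c_2/c_1$ not real. Each grid line contains at most three peaks. Below, $D_0$ is a large absolute constant, and all implied constants are absolute and independent of $D_0$.

**Step 1: A symmetric form of the RSS.** The lines $\phi=\alpha_l$ and $\psi=\beta_l$ cut the torus into four rectangles, and it suffices to treat one. After translations and reflections, it is $(0,\ell_1)\times(0,\ell_2)$ with $\ell_1,\ell_2\in(0,\pi)$. Absorbing signs into $c_1$ and $c_2$,
$$F=\frac{c_1}{\sin\phi_1\sin\phi_2}+\frac{c_2}{\sin(\ell_1-\phi_1)\sin(\ell_2-\phi_2)} .$$
For $\ell\in(0,\pi)$, the substitution
$$x=\ln\frac{\sin(\ell-\phi)}{\sin\phi} \tag{4}$$
maps $(0,\ell)$ diffeomorphically onto $\mathbb R$ and satisfies
$$\cosh x+\cos\ell=\frac{\sin^2\ell}{2\sin\phi\,\sin(\ell-\phi)}.$$
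Define $x_1,x_2$ by (4), and let $s=\ln|c_2/c_1|$ and $\ell_3=|\arg(c_2/c_1)|\in(0,\pi)$. Expanding $|F|^2$ gives
$$\ln|F|^2=\text{const}+\sum_{n=1}^3G_n(x_n),\qquad x_1+x_2+x_3=s, \tag{5}$$
where $G_n(x)=\ln(\cosh x+\cos\ell_n)$.

**Step 2: A coordinate with uniform estimates.** Drop the index $n$ and relate $x$ to $\phi$ by (4). For $n=3$, $\phi$ is only an auxiliary variable. We have
$$G'=\frac{\sinh x}{\cosh x+\cos\ell}=\frac{\sin(\ell-2\phi)}{\sin\ell},\qquad G''=\frac{1+\cos\ell\cosh x}{(\cosh x+\cos\ell)^2}.$$
If $G''\le0$, then $-\cos\ell\ge1/\cosh x>e^{-|x|}$, and hence $|G'|>1$.

The function $G'$ is odd in $x$, and $G'>1$ exactly when $\ell>\pi/2$ and $0<\phi<\ell-\pi/2$. On that range, define $\tau\in\mathbb R$, $\nu$ and $\rho$ by
$$\tanh\tau=\frac{\cos(\ell-2\phi)}{\cos\ell},\qquad\nu=b+\ln\cosh\tau,\qquad\rho=\frac1{G'},$$
where $b=\ln|\tan\ell|$. Write $\sigma=\tanh\tau$. Then $G'^2-1=(1-\sigma^2)\cot^2\ell=e^{-2\nu}$. Thus $\rho=(1+e^{-2\nu})^{-1/2}$ is the same function of $\nu$ for all three indices.

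Elementary trigonometry gives
$$2\sin\phi\sin(\ell-\phi)=(1-\sigma)|\cos\ell|,\qquad(\rho^{-1}+\sigma)\sin2\phi=(1-\sigma^2)|\cot\ell|.$$
Differentiating and using these identities, we obtain
$$\frac{dx}{d\phi}=-\frac{2|\tan\ell|}{1-\sigma},\qquad\frac{d\tau}{d\phi}=-\frac{2|\tan\ell|}{\rho(1-\sigma^2)}=-\frac{2}{(1+\rho\sigma)\sin2\phi},$$
and therefore
$$\frac{dx}{d\tau}=(1+\sigma)\rho,\qquad G''=-e^{-2\nu}\frac{\sigma}{1+\sigma}=-\tfrac12e^{-2\nu}(1-e^{-2\tau}). \tag{6}$$

Suppose $\tau\ge-1$. Then $\sigma>-0.77$ and $\cos(\ell-2\phi)<0.77$. So $2\phi$ is bounded away from $\pi$, and $\sin2\phi\asymp\phi$. Uniformly in $\ell$, it follows that
$$\Big|\frac{d\tau}{d\phi}\Big|\asymp\frac1\phi,\qquad\frac{dx}{d\tau}\asymp\rho,\qquad\Big|\frac{d\nu}{d\tau}\Big|\le1,\qquad\Big|\frac{d\ln\rho}{d\nu}\Big|\le1\qquad(\tau\ge-1). \tag{7}$$

Now consider a local maximum of $|F|^2$ in the variable $\phi_n$ alone, where $n\in\{1,2\}$. By (5), $G_n'=G_3'$ and $G_n''+G_3''\le0$ there. One of the second derivatives is nonpositive, so the common slope has modulus above 1. Call the maximum *positive* or *negative* according to the sign of this slope. Reflecting the rectangle through its center exchanges the two paths and the two types.

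At a positive maximum, $\tau_n$ and $\tau_3$ are defined and have the same $\nu$. By (6),
$$e^{-2\tau_n}+e^{-2\tau_3}\le2,\qquad\text{and so}\qquad\tau_n,\tau_3>-0.35. \tag{8}$$

**Step 3: Equations satisfied by a peak.** Discard the peaks within $D_0\Delta$ of the boundary of the rectangle. There are $O(D_0)$ of them.

Let $(\phi_1,\phi_2)$ be any other peak. There is a local maximum $p'=(\phi_1',\phi_2)$ in the first variable and a local maximum $p''=(\phi_1,\phi_2'')$ in the second, both within $\Delta$ of the peak. Let $1/\rho'$ and $1/\rho''$ be the moduli of their slopes. Put $d_1=\phi_1/\Delta$ if $p'$ is positive, and $d_1=(\ell_1-\phi_1)/\Delta$ otherwise. Define $d_2$ in the same way from $p''$, and let $d=\min(d_1,d_2)\ge D_0$.

By (7) and (8), moving from $p'$ to the peak changes $x_1$ by $O(\rho'/d)$. Likewise, moving from $p''$ to the peak changes $x_2$ by $O(\rho''/d)$. So the values of $x_3$ at $p'$ and $p''$ differ by $O(\max(\rho',\rho'')/d)$.

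Start from the point with the larger $\rho$, reflecting if necessary to make it positive. By (7), the interval of radius $1/2$ around its $\tau_3$ covers an interval of radius $\gtrsim\max(\rho',\rho'')$ around its $x_3$. For large $D_0$, this contains the other value of $x_3$. Hence $p'$ and $p''$ have the same type, their values of $\tau_3$ and of $\nu$ differ by $O(1/d)$, and $\rho'\asymp\rho''$.

By symmetry, we may count only the peaks of positive type with $\phi_1\le\phi_2$. For these, $d=\phi_1/\Delta$. Let $\tau_1,\tau_3,\nu,\rho$ denote the values at $p'$, and let $\tau_2$ denote the value at $p''$. We have shown that
$$b_1+\ln\cosh\tau_1=b_3+\ln\cosh\tau_3=\nu,\qquad b_2+\ln\cosh\tau_2=\nu+O(1/d), \tag{9}$$
$$x_1(\tau_1)+x_2(\tau_2)+x_3(\tau_3)=s+O(\rho/d). \tag{10}$$

**Step 4: Reduction to one scale.** Fix $D\ge D_0$, put $\epsilon=D^{-1/3}$, and consider the peaks with $D\le d<2D$.

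*Claim: their values of $\tau_1$ are covered by $O(1)$ intervals of length $O(\epsilon)$.*

By (7), the claim confines $\phi_1$ to $O(1)$ intervals of length $O(\epsilon D\Delta)$. These meet $O(D^{2/3})$ grid lines, each with at most three peaks. Summing over $D=D_0,2D_0,4D_0,\dots\le N$ gives $O(N^{2/3})$, as required.

**Step 5: Proof of the claim.** By (7), $\tau_1$ and $\nu$ vary by $O(1)$ among these peaks. Hence $\rho\asymp\rho_0$ throughout their range of $\nu$, for some number $\rho_0$.

For $\nu\ge b_n$, let $u_n(\nu)\ge0$ solve $b_n+\ln\cosh u_n=\nu$. For $\nu>b_n$, put $\kappa_n=\coth u_n>1$. Then
$$\frac{du_n}{d\nu}=\kappa_n,\qquad\frac{d\ln\kappa_n}{d\nu}=1-\kappa_n^2. \tag{11}$$
The $\kappa_n$ are ordered in the same way as the $b_n$. By (11), the ratio of a smaller $\kappa$ to a larger one is nondecreasing in $\nu$. Choose an index $m$ with $b_m=\max_nb_n$.

First consider the peaks with $\nu\le b_m+\epsilon^2$. By (9), also $\nu\ge b_m-O(\epsilon^3)$, so $\nu$ lies in an interval of length $O(\epsilon^2)$. The function $u_1$ is increasing and concave, and $u_1(b_1+y)=O(\sqrt y)$ for $0\le y\le1$. Thus $|\tau_1|=u_1(\nu)$ lies in an interval of length $O(\epsilon)$.

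Next consider the peaks with $\nu>b_m+\epsilon^2$. Above $b_m+\epsilon^2/2$, we have $u_2\ge\epsilon$ and hence $\kappa_2=O(1/\epsilon)$. So (9) gives $|\tau_2|=u_2(\nu)+O(\epsilon^2)$. Split these peaks into at most eight classes according to the signs $\eta_n$ of $\tau_n$. For one class, let $I$ be the convex hull of its values of $\nu$, and put
$$S(\nu)=\sum_{n=1}^3x_n\big(\eta_nu_n(\nu)\big).$$
By (6) and (10), each peak in the class satisfies
$$|S(\nu)-s|=O(\rho_0\epsilon^2). \tag{12}$$
If $\eta_n=-1$, then (8) gives $u_n\le0.4$ at the right endpoint of $I$. Hence $u_n\le0.4$ and $\kappa_n>2$ on all of $I$.

Parametrize $I$ by $t=u_m(\nu)$. Since $du_1/dt=\kappa_1/\kappa_m\le1$, it suffices to cover the values of $t$. By (6) and (11),
$$\frac{dS}{dt}=\rho\,\gamma(t),\qquad\gamma=H\tanh t,\qquad H=3+\sum_{n=1}^3\eta_n\kappa_n .$$
By (8), $\eta_1$ and $\eta_3$ are not both negative. Three cases remain.

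*(i) No sign is negative, or the only negative sign has an index other than $m$.* Since $\kappa_m$ is the largest of the $\kappa_n$, we have $H\ge3$ on $I$.

*(ii) Two signs are negative.* Then $\eta_2=-1$, and $\eta_1,\eta_3$ are opposite. Denote $\kappa_1,\kappa_3$ by $\kappa_+,\kappa_-$ according to these signs. By (6), the first inequality in (8) reads
$$\frac1{1+\kappa_+}+\frac1{1-\kappa_-}\ge0,\qquad\text{that is,}\qquad\frac{2+\kappa_+}{\kappa_-}\le1.$$
This holds at the right endpoint of $I$. The last ratio is nondecreasing by (11), so the inequality holds on all of $I$. Therefore $H\le1-\kappa_2<-1$.

*(iii) Only $\eta_m$ is negative.* Then
$$\gamma=3\tanh t-1+\sum_{n\ne m}\frac{\kappa_n}{\kappa_m}.$$
The sum is nondecreasing and $t\le0.4$, so $\gamma'\ge3/\cosh^2t>2$.

In cases (i) and (ii), $\gamma$ has constant sign and $|\gamma|\ge\tanh t$. In case (iii), $\gamma$ changes sign at most once, and $|\gamma(t)|\ge2|t-t_0|$, where $t_0$ is its zero or an endpoint of the range. In every case, the range of $t$ splits into at most two intervals, on each of which
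$$|S(t)-S(\tilde t)|\gtrsim\rho_0\min(1,|t-\tilde t|^2).$$
By (12), two peaks in the same interval satisfy $|t-\tilde t|=O(\epsilon)$ once $D_0$ is large. This proves the claim. ∎

### F. Proof of Theorem 3

Put $x=\sin^2\phi$, $y=\sin^2\psi$ and $R=5xy-x-y$. Define
$$F=\frac{U}{\sin\phi\,\sin\psi\,(5x-1)(5y-1)},\qquad U=9R+8xy+j\sin2\phi\,\sin2\psi .$$

**Step 1: $F$ has eight paths.** Let $\alpha=\arcsin(1/\sqrt5)$, so that $5x-1=5\sin(\phi-\alpha)\sin(\phi+\alpha)$. In each variable, $U$ is a homogeneous quadratic form in the sine and cosine. Partial fractions in each variable therefore put $F$ in the form (1), with angles in $\{0,\pm\alpha\}^2$.

The coefficient at $(0,0)$ vanishes because $U(0,0)=0$. The other eight are

- $9\sqrt5/20$ at $(0,\pm\alpha)$ and $(\pm\alpha,0)$;
- $(-37+16j)/80$ at $\pm(\alpha,\alpha)$;
- $(-37-16j)/80$ at $\pm(\alpha,-\alpha)$.

**Step 2: $|F|^2$ has a level ridge.** We have $(5x-1)(5y-1)=5R+1$ and
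$$|U|^2=(9R+8xy)^2+16xy(1-x)(1-y)=81R^2+16xy(10R+1).$$
It follows that
$$f=|F|^2=16+\frac{81-400xy}{xy\,(5R+1)^2}\,R^2. \tag{13}$$

In $(0,\pi/2)^2$, the curve $R=0$ is given by $\csc^2\phi+\csc^2\psi=5$. On $(0,\pi/2)$, the function $\csc^2$ has a negative first derivative and a positive second derivative. So $\nabla R\ne0$ on the curve, and the curve is a graph $\psi=Y(\phi)$ with $Y''\ne0$.

The curve contains the point with $(x,y)=(5/6,5/19)$, where $400xy>81$. By (13), on an arc around this point,
$$\nabla f=0,\qquad\nabla^2f=-\frac{2(400xy-81)}{xy}\,\nabla R\,\nabla R^T .$$

**Step 3: Counting peaks.** Let $V$ consist of the nonzero integer vectors with both coordinates at most $q$ in modulus. The slope $Y'$ is strictly monotone, so the arc has a point whose tangent is parallel to no vector of $V$. There, $v^T\nabla^2f\,v<0$ for all $v\in V$. By case 2 of Lemma 1, every off-grid translate of $F$ has $\Omega(N)$ pairs that exceed all others within $q$ steps.

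**Step 4: Dominance.** By Niven's theorem [12], a rational cosine of a rational multiple of $\pi$ lies in $\{0,\pm\frac12,\pm1\}$. Since $\cos2\alpha=3/5$, the ratio $\alpha/\pi$ is irrational.

Label the path at $(\alpha,\alpha)$ as path 1, and translate $F$ so that this path lies at $(\epsilon,\epsilon)$. Fix $N$ and let $\epsilon\to0$. The angles $\epsilon-\alpha$ and $\epsilon-2\alpha$ stay away from the grid. By (2), $|g_1|\asymp\epsilon^{-2}$, while every other gain is $O(\epsilon^{-1})$. So the channel is $(K+1)$-dominant for small $\epsilon$. Adding $L-8$ sufficiently weak paths preserves the peaks and $K$-dominance. The matching upper bound is (3). ∎
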